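# Submodularity of Variable Partitions via One Resampling Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Agnostic learning of variable bipartitions rests on the theorem that the mean squared dependence score is a symmetric submodular function. Its original proof is a chain of variance computations. A later proof applies the Efron–Stein decomposition and reduces the statement to hypergraph cuts. We prove the theorem, for every square-integrable function on a product space, by multiplying out one product. The resulting identity is used twice, and the only tool is Fubini's theorem. We then derive the factor-4 guarantee for bipartitioning from samples. We also replace the inductive analysis of the greedy $k$-partitioning algorithm by one telescoping sum, which improves its approximation factor from $\mathcal O(kn^2)$ to $2n^2$.

## 1 Introduction

A policy gradient estimator can be split over groups of action coordinates when the advantage function is a sum of functions of those groups. The groups are seldom known beforehand. The paper *Policy Gradient Decomposition via Agnostic Learning of Variable Partitions* [Ano19] learns them from queries to the function $F$, using the dependence score

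$$D_F(\boldsymbol X,\overline{\boldsymbol X})=F(X,Y)+F(X',Y')-F(X',Y)-F(X,Y').$$

Here $X,X'$ and $Y,Y'$ are independent samples of the two sides of a bipartition. Its main result, Theorem 7 there, is that $f(\boldsymbol X)=\mathbb E[D_F(\boldsymbol X,\overline{\boldsymbol X})^2]$ is symmetric and submodular. This turns a search over exponentially many bipartitions into a polynomial-time factor-4 approximation.

Our aim is to prove this theorem directly from the definitions. Let $c(\boldsymbol S)$ be the expected product of two values of $F$ whose inputs share the variables in $\boldsymbol S$ and are otherwise independent. Multiplying a dependence score by a partly resampled copy of itself shows that

$$4\,[\,c(\boldsymbol A\cup\boldsymbol B)+c(\boldsymbol A\cap\boldsymbol B)-c(\boldsymbol A)-c(\boldsymbol B)\,]$$

is a mean square, so $c$ is supermodular. When $\boldsymbol B=\overline{\boldsymbol A}$, that mean square is $f(\boldsymbol A)$ itself. Hence $f$ is a constant minus two supermodular functions.

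This paper makes three contributions.

1. We prove the main theorem of [Ano19] from a single identity (**Theorem 3**). The complete proof is in Appendix C and uses no other result of this paper or of [Ano19].
2. We derive the factor-4 algorithm with the sampling error taken into account (**Corollary 4**). This step combines known tools.
3. We bound the error of any partition by the sum of its crossing pairwise scores (**Proposition 1**). This gives a shorter proof of the greedy guarantee, Theorem 6 of [Ano19], and removes its factor $k$ (**Theorem 2**).

Table 1: Comparison of proofs that $f$ is submodular

| Proof | Steps | Tools beyond Fubini |
|---|---|---|
| [Ano19, Appendix D] | symmetrize the score; cancel terms among four scores; expand two variances and compare them | Cauchy–Schwarz |
| [BW20] | express $f$ by conditional expectations; expand $F$ into $2^n$ orthogonal components; identify a hypergraph cut | Efron–Stein decomposition; submodularity of hypergraph cuts |
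| This paper | expand one product; specialize it to $\boldsymbol B=\overline{\boldsymbol A}$ | none |

**Related works.** The dependence score comes from the direct sum test of David et al. [DDG+17]. The simplest earlier proof of Theorem 3 that we know is by Bogdanov and Wang [BW20]. They show that $f/4$ equals the squared partition error, and that this is the cut function of a hypergraph weighted by the Efron–Stein components of $F$. Their description gives more than submodularity, including hardness results. Table 1 compares the proofs.

The function $c$ and its supermodularity are known. Up to an additive constant, $c$ is the lower Sobol' index, and its expansion into variance components [Owe13] implies that it is supermodular. For Boolean functions this is the submodularity of set influence, used by Blais et al. [BCE+16]. Lyu and Paradise [LP22] give elementary proofs that set influence is monotone and subadditive.

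Our calculation also has precedents. Liu and Owen [LO06] and Owen [Owe13] evaluate squares and products of mixed differences in terms of such indices. Deslandes and Houdré [DH24] use resampled iterated differences to prove complete monotonicity of permutation-averaged quantities. The case $\boldsymbol B=\overline{\boldsymbol A}$ of our identity is equivalent to Claim 18 of [Ano19]. What we add is that this one calculation, carried out with one more block resampled, already proves the whole theorem.

For the supporting results, Proposition 1 applies the standard hybrid argument to the anchored decomposition [KSWW10]. Corollary 4 handles noise with the quadratic correction of Chierichetti, Dasgupta and Kumar [CDK20].

## 2 Formulation of Variable Partitioning

Let $\boldsymbol V$ be a set of $n\ge2$ independent variables, each taking values in an arbitrary probability space. Bold letters denote variables and sets of variables, and plain letters denote samples of them. Fix $1\le p<\infty$ and a real function $F$ of $\boldsymbol V$ with $\|F\|_p=\mathbb E[|F|^p]^{1/p}<\infty$.

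The error of a partition $\mathcal P=(\boldsymbol X_1,\dots,\boldsymbol X_k)$ is

$$\delta(\mathcal P)=\inf_{F_1,\dots,F_k}\|F-F_1(X_1)-\dots-F_k(X_k)\|_p ,$$

where the $F_i$ range over measurable functions. For $2\le k\le n$, let $\delta_k(F)$ be the least error of a partition into $k$ nonempty parts. Allowing more than $k$ parts gives the same value, because merging parts cannot increase the error.

For disjoint $\boldsymbol X,\boldsymbol Y\subseteq\boldsymbol V$, the dependence score is

$$D_F(\boldsymbol X,\boldsymbol Y)=F(X,Y,Z)+F(X',Y',Z)-F(X',Y,Z)-F(X,Y',Z),$$

where $Z$ samples the remaining variables and all five samples are independent.

A set function $g$ is *symmetric* if $g(\boldsymbol A)=g(\overline{\boldsymbol A})$ for all $\boldsymbol A$. It is *submodular* if

$$g(\boldsymbol A)+g(\boldsymbol B)\ge g(\boldsymbol A\cup\boldsymbol B)+g(\boldsymbol A\cap\boldsymbol B)\quad\text{for all }\boldsymbol A,\boldsymbol B,$$

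and *supermodular* if $-g$ is submodular.

## 3 Bounding the Error of a Partition

This section relates scores to errors. It is needed only for the guarantees of the two algorithms. Write $e(\boldsymbol x,\boldsymbol y)=\|D_F(\{\boldsymbol x\},\{\boldsymbol y\})\|_p$. An unordered pair of variables *crosses* $\mathcal P$ if its members lie in different parts.

**Proposition 1.** *Let $\mathcal P$ be a partition of $\boldsymbol V$.*

- *(Completeness) If no part of $\mathcal P$ meets both $\boldsymbol X$ and $\boldsymbol Y$, then $\|D_F(\boldsymbol X,\boldsymbol Y)\|_p\le4\delta(\mathcal P)$.*
- *(Soundness) $\delta(\mathcal P)\le\sum_{\{\boldsymbol x,\boldsymbol y\}\text{ crossing }\mathcal P}e(\boldsymbol x,\boldsymbol y)$.*

The proof is in Appendix A. If we regard each side of a bipartition as a single variable, the proposition gives the known bounds [DDG+17, Ano19]

$$\delta(\boldsymbol X,\overline{\boldsymbol X})\le\|D_F(\boldsymbol X,\overline{\boldsymbol X})\|_p\le4\,\delta(\boldsymbol X,\overline{\boldsymbol X}).\tag{1}$$

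## 4 Greedy Partitioning via Telescoping

The first algorithm of [Ano19] uses only estimates $\hat e$ of the pairwise scores.

**Algorithm 1** Greedy partitioning [Ano19]

1. Form the complete graph on $\boldsymbol V$ with edge weights $\hat e(\boldsymbol x,\boldsymbol y)$.
2. Delete edges one at a time, lightest first, until there are $k$ connected components.
3. Return the partition $\mathcal P$ into components.

**Theorem 2.** *If $e\le\hat e\le e+\varepsilon$ on every pair, then the output of Algorithm 1 satisfies*

$$\delta(\mathcal P)\le\binom n2\,\bigl(4\delta_k(F)+\varepsilon\bigr).$$

The proof is in Appendix B. The coefficient in [Ano19, BW20] is $(8k-10)n^2$ in place of $\binom n2$. Their factor $k$ comes from an induction that doubles the number of parts, whereas Proposition 1 treats all parts at once.

## 5 Submodularity via Resampling

In this section $p=2$. We now state the main theorem, which is Theorem 7 of [Ano19].

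**Theorem 3.** *For every square-integrable $F$, the function $f(\boldsymbol X)=\mathbb E[D_F(\boldsymbol X,\overline{\boldsymbol X})^2]$ is symmetric and submodular.*

The proof is in Appendix C.

An algorithm can only estimate $f$, so it needs a bound on the scale of $F$. We assume $\|F\|_4\le1$. After rescaling, this covers the bounded functions used in the sampling analysis of [Ano19]. Drawing a sample, querying $F$ and performing an arithmetic operation each have unit cost.

**Corollary 4.** *Suppose $\|F\|_4\le1$ and $\varepsilon,\gamma\in(0,1)$. In time polynomial in $n$, $1/\varepsilon$ and $\log(1/\gamma)$, one can find a nonempty proper subset $\boldsymbol X$ of $\boldsymbol V$ such that, with probability at least $1-\gamma$,*

$$\delta_2(F)\le\delta(\boldsymbol X,\overline{\boldsymbol X})\le\sqrt{f(\boldsymbol X)}\le4\delta_2(F)+\varepsilon .$$

The proof is in Appendix D.

**Remarks on Corollary 4.** The corresponding statement in Section 6 of [Ano19] prints $f$ in place of $\sqrt f$. The root is needed because $f$ scales quadratically with $F$ while $\delta_2(F)$ scales linearly. We claim no algorithmic improvement here. Bogdanov and Wang [BW20] obtain a purely additive error from the equality $\sqrt f=2\delta$, and a better running time by analyzing the minimization algorithm under noise.

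## 6 Conclusion

Submodularity of the mean squared dependence score follows from expanding one product of two scores. The guarantee of the greedy algorithm follows from one telescoping sum of scores. Neither argument needs an orthogonal decomposition of $F$, and both hold over arbitrary product measures.

## A Proof of Proposition 1

*Proof of completeness.* This is the argument of [Ano19]. Let $R=F-\sum_iF_i(X_i)$. Each $F_i$ ignores either all of $\boldsymbol X$ or all of $\boldsymbol Y$, so it cancels in the score. Thus

$$\|D_F(\boldsymbol X,\boldsymbol Y)\|_p=\|D_R(\boldsymbol X,\boldsymbol Y)\|_p\le4\|R\|_p.$$

Take the infimum over the $F_i$. □

*Proof of soundness.* Number the variables $1,\dots,n$ so that each of the $k$ parts is an interval. Let $U,U'$ be independent samples of $\boldsymbol V$. Let $H_{a,b}$ be the value of $F$ on the input that takes coordinates $a,\dots,b$ from $U$ and all others from $U'$. In particular, $H_{1,n}=F(U)$ and $H_{a,a-1}=F(U')$. For $i<j$, put

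$$\Delta_{ij}=H_{i,j}-H_{i+1,j}-H_{i,j-1}+H_{i+1,j-1}.$$

The four inputs agree outside $i$ and $j$, and run through the four choices of samples at $i$ and $j$. So $\Delta_{ij}$ is distributed as $D_F(\{i\},\{j\})$.

For a part $[a,b]$, telescoping in both indices gives

$$\sum_{i<a}\ \sum_{a\le j\le b}\Delta_{ij}=H_{1,b}-H_{1,a-1}-H_{a,b}+F(U').$$

Summing over the parts, we obtain

$$\sum_{i<j\text{ crossing }\mathcal P}\Delta_{ij}=F(U)-\sum_{[a,b]\in\mathcal P}H_{a,b}+(k-1)F(U').$$

For fixed $U'$, the right side is $F(U)$ minus a sum of functions of the individual parts. Its $p$-th absolute moment over $U$ is therefore at least $\delta(\mathcal P)^p$. Averaging over $U'$ shows that its norm is at least $\delta(\mathcal P)$. By the triangle inequality, the norm of the left side is at most the sum of $e(i,j)$ over the crossing pairs. □

## B Proof of Theorem 2

*Proof.* Let $\tau=4\delta_k(F)+\varepsilon$. By completeness, every edge crossing an optimal $k$-partition has weight $\hat e\le\tau$. Deleting all edges of weight at most $\tau$ thus leaves at least $k$ components. One deletion adds at most one component, so the algorithm stops before deleting any heavier edge.

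Every pair crossing the output $\mathcal P$ has been deleted, and so has $e\le\hat e\le\tau$. There are at most $\binom n2$ such pairs, and soundness gives $\delta(\mathcal P)\le\binom n2\tau$. □

## C Proof of Theorem 3

**Theorem 3.** *For every square-integrable $F$, the function $f(\boldsymbol X)=\mathbb E[D_F(\boldsymbol X,\overline{\boldsymbol X})^2]$ is symmetric and submodular.*

*Proof.* Say that two samples $U,U'$ of $\boldsymbol V$ *share* $\boldsymbol S$ if they use the same sample of $\boldsymbol S$ and independent samples of $\overline{\boldsymbol S}$. This determines their joint law. Put $c(\boldsymbol S)=\mathbb E[F(U)F(U')]$, which is finite because $F$ is square-integrable.

Given $\boldsymbol A,\boldsymbol B\subseteq\boldsymbol V$, draw independent samples $X,X'$ of $\boldsymbol A\setminus\boldsymbol B$, samples $Y,Y'$ of $\boldsymbol B\setminus\boldsymbol A$, a sample $Z$ of $\boldsymbol A\cap\boldsymbol B$, and samples $W,W'$ of the remaining variables. Let

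$$D(W)=F(X,Y,Z,W)+F(X',Y',Z,W)-F(X,Y',Z,W)-F(X',Y,Z,W).$$

Multiply out $D(W)D(W')$. The first input of $D(W)$ shares $\boldsymbol A\cup\boldsymbol B$, $\boldsymbol A\cap\boldsymbol B$, $\boldsymbol A$ and $\boldsymbol B$ with the four inputs of $D(W')$, and these products have signs $+,+,-,-$. Each of the other three inputs gives the same four signed sets in another order. Therefore

$$4\,[\,c(\boldsymbol A\cup\boldsymbol B)+c(\boldsymbol A\cap\boldsymbol B)-c(\boldsymbol A)-c(\boldsymbol B)\,]=\mathbb E[D(W)D(W')]=\mathbb E\bigl[(\mathbb E_WD(W))^2\bigr],\tag{2}$$

where the last step averages first over the independent copies $W$ and $W'$.

The right side of (2) is nonnegative, so $c$ is supermodular. So is $\boldsymbol A\mapsto c(\overline{\boldsymbol A})$, because complementation exchanges unions and intersections.

Now take $\boldsymbol B=\overline{\boldsymbol A}$. Then $Z$ and $W$ are empty and $D=D_F(\boldsymbol A,\overline{\boldsymbol A})$, so (2) reads

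$$f(\boldsymbol A)=4\,[\,c(\boldsymbol V)+c(\varnothing)-c(\boldsymbol A)-c(\overline{\boldsymbol A})\,].$$

This expression is symmetric, and it is a constant minus two supermodular functions. Hence $f$ is symmetric and submodular. □

## D Proof of Corollary 4

As in [Ano19], the minimization is done by Queyranne's algorithm [Que98]. Given the values of a symmetric submodular function on an $n$-element set, it finds a minimizer among the nonempty proper subsets, using $\mathcal O(n^3)$ evaluations and polynomially many other operations.

*Proof.* Let $\eta=\varepsilon^2/n^2$. Since $\|D_F\|_4\le4$, the variance of $D_F^2$ is at most $4^4$. By Chebyshev's inequality, a mean of $\mathcal O(\eta^{-2})$ samples is within $\eta$ of $f(\boldsymbol X)$ with probability at least $3/4$. By Hoeffding's inequality, the median $\hat f(\boldsymbol X)$ of $\mathcal O(n+\log(1/\gamma))$ independent such means is within $\eta$ except with probability $\gamma2^{-n}$.

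Use one estimate for both $\boldsymbol X$ and $\overline{\boldsymbol X}$, computing it when first requested and storing it. For the analysis we may regard all estimates as drawn in advance. By a union bound, with probability at least $1-\gamma$ we have $|\hat f-f|\le\eta$ on every set. Assume this event, and define the symmetric function

$$g(\boldsymbol X)=\hat f(\boldsymbol X)+2\eta\,|\boldsymbol X|\,|\overline{\boldsymbol X}|,$$

following [CDK20].

We check that $g$ is submodular. For nested $\boldsymbol A,\boldsymbol B$ the inequality is an equality. For other pairs, Theorem 3 shows that $\hat f$ violates it by at most $4\eta$. The added term satisfies it with slack $4\eta\,|\boldsymbol A\setminus\boldsymbol B|\,|\boldsymbol B\setminus\boldsymbol A|\ge4\eta$, which covers the violation.

Run Queyranne's algorithm on $g$, and let $\boldsymbol X$ be its output. Let $(\boldsymbol X^*,\overline{\boldsymbol X^*})$ attain $\delta_2(F)$. Since $|\boldsymbol X^*|\,|\overline{\boldsymbol X^*}|\le n^2/4$ and $n\ge2$,

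$$f(\boldsymbol X)\le g(\boldsymbol X)+\eta\le g(\boldsymbol X^*)+\eta\le f(\boldsymbol X^*)+2\eta+\tfrac12\eta n^2\le f(\boldsymbol X^*)+\varepsilon^2 .$$

Taking square roots and applying (1) to $\boldsymbol X$ and $\boldsymbol X^*$ gives

$$\delta_2(F)\le\delta(\boldsymbol X,\overline{\boldsymbol X})\le\sqrt{f(\boldsymbol X)}\le\sqrt{f(\boldsymbol X^*)}+\varepsilon\le4\delta_2(F)+\varepsilon .$$

Only $\mathcal O(n^3)$ estimates are computed, each from $\mathcal O(n^4\varepsilon^{-4}(n+\log(1/\gamma)))$ queries, so the running time is polynomial. □
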